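# Reconstruction of signals with unknown spectra: when every fixed point of the self-tuning Wiener filter is accurate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal with $K$ unknown band powers is often reconstructed by alternating between Wiener filtering and re-estimating the powers. The generic filter formula of Enßlin and Frommert describes such schemes by two coefficients $(\delta,\varepsilon)$. We ask for which coefficients every fixed point is accurate for every known linear instrument with Gaussian noise. The error is the squared distance from the Wiener map of the true spectrum, weighted by response over noise. We find that $\delta=1$ is necessary and that the margin $\eta=-2\varepsilon$ has a threshold of order $K$. (i) If $\eta\ge c_0K$, with $c_0$ universal, the worst fixed point has mean error at most $6K\eta$, for any response, number of data and signal strength. This order is sharp. With any cap on the powers that is at least twice the true ones, the iteration reaches this accuracy in polynomially many steps. (ii) If $K\ge3$ and $\eta<K-2$, there are instruments of very large dynamic range for which, with probability bounded away from zero, the iteration has a trap whose error is proportional to the number of data. The probability tends to one if $K\ge4$ and $\eta<K-3$. This covers the critical filter, which is the EM algorithm for variance components. (iii) At bounded signal-to-noise ratio per mode, all local likelihood maxima have error $O(K\log 2K)$ with high probability.

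## I. INTRODUCTION

### A. The self-tuning problem

A Wiener filter needs the power spectrum of the signal, and often the only source for that spectrum is the data set to be filtered. The usual remedy is to filter with a trial spectrum, read a new spectrum off the map, and repeat until nothing changes.

Enßlin and Frommert [1] showed that five approaches to this problem lead to one iteration with two coefficients $(\delta,\varepsilon)$. They solved it for translation-invariant instruments, where the spectral bands decouple. There, several filters have a perception threshold and discard weak bands altogether. Their parameter uncertainty renormalized estimation (PURE) filter avoids this by a small safety margin on each band.

Masks and uneven exposure couple the bands. The iteration can then have many fixed points, and the user does not know which one has been reached. A statement about the best fixed point is of little help in that situation. What is needed is a filter whose fixed points are *all* accurate, for *any* instrument. We determine, up to a constant factor in the margin, which members of the family have this property.

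### B. Derived results

Let $K$ be the number of bands, $N$ the number of data, and $\eta=-2\varepsilon$ the margin. The error is the response-weighted one defined in Eq. (2). The first three results concern $\delta=1$, which is necessary by Sec. VI.

1. **A margin of order $K$ suffices.** For $\eta\ge c_0K$, the worst fixed point has mean error at most $6K\eta$ (Theorem 1). No condition on the instrument is required, and the bands need not be identifiable.

2. **A margin of order $K$ is necessary.** For $K\ge3$ and $\eta<K-2$, the iteration can be trapped in a state that is blind to almost all of the observed signal modes (Theorem 3). This happens with probability bounded away from zero for data drawn from the assumed model. Removing the perception threshold is therefore not enough.

3. **Traps need strong signals.** If no data mode has a variance above $\Lambda$ noise units, then with high probability all local likelihood maxima have error $O(\Lambda K\log2K)$ (Theorem 2).

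We do not compute $c_0$, and the range $K-2\le\eta<c_0K$ remains open.

### C. Previous works

In statistics our model is the variance components model, and the critical filter of [1] is its expectation-maximization (EM) algorithm [2]. With one mode per band it is sparse Bayesian learning [3]. The error caused by estimating the variances has been expanded asymptotically under regularity conditions [4].

The likelihood can have several maxima [5,6], and local optima of sparse Bayesian learning are studied in [7]. A recent large-system analysis follows a selected regular branch of stationary points [8]. With many independent realizations, the likelihood is typically concave on a large region around the truth [9]. Here there is only one realization.

Margins of order one have been proposed to keep variance estimates away from zero, namely $\eta=2$ in [10] and $\eta=1$ in [11]. The closest instrument-independent guarantee known to us is that of Bellec and Yang [12]. They show that a single regularization parameter can be tuned at constant cost by a convex aggregation procedure. We know of no earlier instrument-independent bound for all stationary points with several coupled parameters.

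Two ideas in our proofs are borrowed. Testing a stationary point against the true parameter is the method of Loh and Wainwright [13]. Lemma 1 adapts the argument of Crandall and Tartar [14] for order-preserving maps.

### D. Structure of the work

Sec. II sets up the filters and derives an identity for their fixed points. Sec. III bounds the fluctuations in this identity for all spectra at once. The accuracy theorems follow in Sec. IV, and the traps are constructed in Sec. V. We compare the filters in Sec. VI and conclude in Sec. VII.

## II. FILTERS WITH UNKNOWN SPECTRUM

### A. Data model

All vectors are real and finite dimensional. The data are $d=Rs+n\in\mathbb R^N$, in units where the Gaussian noise $n$ has unit covariance. The signal $s$ is a centered Gaussian vector, independent of $n$, with covariance $S_{p^*}$. Here

$$S_p=\sum_{i=1}^Kp_iS_i ,$$

and the known matrices $S_i\succeq0$ have mutually orthogonal ranges of dimensions $\varrho_i$. The true spectrum $p^*\in[0,\infty)^K$ is unknown. The data covariance for a spectrum $p$ is

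$$C_p=1+\sum_ip_iA_i,\qquad A_i=RS_iR^\dagger ,\tag{1}$$

and we write $C_*=C_{p^*}$. Any positive semidefinite matrices $A_1,\dots,A_K$ can arise in this way. We call such a list an *instrument*.

The Wiener map is $m_p=S_pR^\dagger C_p^{-1}d$, with propagator $D_p=S_p-S_pR^\dagger C_p^{-1}RS_p$. We measure the *error* of a spectrum by

$$\mathcal E(p)=\|R(m_p-m_{p^*})\|^2=\|(C_p^{-1}-C_*^{-1})d\|^2 .\tag{2}$$

Since $m_{p^*}$ is the conditional mean of $s$, the mean of $\mathcal E$ is exactly what a data-dependent $p$ adds to the mean of $\|R(m-s)\|^2$. The weighting by $R$ cannot simply be dropped. If $A_1=A_2$, for example, the data do not show how the power is shared between the two bands.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms of matrices. Outside Secs. V and VI, $c$ denotes universal constants.

### B. Generic filter formula

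For Jeffreys prior, the iteration of [1] is

$$p_i\ \mapsto\ \frac{\mathrm{Tr}[(m_pm_p^\dagger+\delta D_p)S_i^{-1}]}{\varrho_i+2\varepsilon_i},\tag{3}$$

with $S_i^{-1}$ the pseudo-inverse. Until Sec. VI we take $\delta=1$. Put $\eta_i=-2\varepsilon_i$ and

$$g_i(p)=p_i\left(\mathrm{Tr}[A_iC_p^{-1}]-d^\dagger C_p^{-1}A_iC_p^{-1}d\right).$$

The numerator in Eq. (3) then equals $p_i(\varrho_i-g_i)$, and the iteration reads

$$p_i\ \mapsto\ \min\left\{p_{\max},\ p_i\,\frac{\varrho_i-g_i(p)}{\varrho_i-\eta_i}\right\}.\tag{4}$$

We have added an optional cap $p_{\max}\le\infty$, because a positive margin can drive a barely observed band to infinite power. Adding unobserved modes to a band increases $\varrho_i$ without changing $A_i$, so we may and do assume $\varrho_i\ge\max(1,2\eta_i)$.

A *fixed point* will always mean one with all $p_i>0$. For each $i$ it satisfies $g_i=\eta_i$, or else $p_i=p_{\max}$ and $g_i\le\eta_i$.

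The critical filter has $\eta_i=0$, and the maximum a posteriori (MAP) spectrum filter has $\eta_i=-2$. The PURE filter, in its projection onto Eq. (3), has $\eta_i=\varrho_i/(\varrho_i+2)$.

### C. The spectrum Hamiltonian

With $\tau_i=\log p_i$, define

$$2H(\tau)=\log\det C_p+d^\dagger C_p^{-1}d-\sum_i\eta_i\tau_i .$$

Then $2\,\partial H/\partial\tau_i=g_i-\eta_i$. Jensen's inequality for the signal posterior at $p$ gives the EM bound [2],

$$2H(\tau+\theta)-2H(\tau)\le\sum_i\phi_i(\theta_i),\qquad \phi_i(\theta)=(\varrho_i-\eta_i)\theta+(\varrho_i-g_i)(e^{-\theta}-1).\tag{5}$$

Each $\phi_i$ is convex and vanishes at zero, and Eq. (4) minimizes it subject to the cap. Hence $H$ does not exceed its starting value anywhere on the segment joining two successive iterates.

If all $\eta_i>0$ and the cap is finite, $H$ attains its minimum, so fixed points exist.

### D. Testing against the true spectrum

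Define

$$z=C_*^{-1/2}d,\qquad \Delta_p=C_*^{1/2}C_p^{-1}C_*^{1/2}-1 .$$

The vector $z$ is standard Gaussian. Since $C_*\succeq1$, we have $\mathcal E(p)\le\|\Delta_pz\|^2$. Using $\sum_i(p_i-p_i^*)A_i=C_p-C_*$, we obtain

$$\sum_i\Big(1-\frac{p_i^*}{p_i}\Big)g_i(p)=\|\Delta_pz\|^2+z^\dagger\Delta_pz-\mathrm{Tr}\,\Delta_p=\tfrac12\|\Delta_pz\|^2-Y(\Delta_p),\tag{6}$$

where

$$Y(\Delta)=\mathrm{Tr}\,\Delta-z^\dagger\Delta z-\tfrac12\|\Delta z\|^2 .$$

At a fixed point with a positive margin, each underestimated band makes a large negative contribution to the left side of Eq. (6). The question is whether this outweighs the fluctuation $Y$.

## III. A UNIFORM FLUCTUATION BOUND

Let $\Lambda=\|C_*\|$. We measure underestimation by

$$\sigma(p)=\min\Big\{\Lambda,\ \max\big(1,\ \max_ip_i^*/p_i\big)\Big\},$$

with $0/0=0$. Then $C_*\preceq\sigma(p)C_p$, so the eigenvalues of $\Delta_p$ lie in $[-1,\sigma(p)-1]$.

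**Proposition 1.** *There is a universal $c_1\ge1$ with the following property. For every instrument, every $p^*$ and every $t\ge0$, with probability at least $1-e^{-t}$, all $p\in[0,\infty)^K$ satisfy*

$$Y(\Delta_p)\le c_1\,\frac{\sigma}{\log(e\sigma)}\,\big[K\log(2K\sigma)+t\big],\qquad \sigma=\sigma(p).\tag{7}$$

Neither $N$ nor the range of the powers appears in this bound. The logarithm in the denominator is what allows a margin of order $K$.

### A. Effective mode numbers

The powers range over infinitely many decades, so they are poor coordinates for counting distinct filters. We use instead the number of modes that each band claims.

**Lemma 1.** *Let $B_i\succeq0$ be $N\times N$ matrices. For $q\in[0,\infty)^K$, set $W(q)=(1+\sum_iq_iB_i)^{-1}$ and $a_i(q)=q_i\mathrm{Tr}[B_iW(q)]$. Then $0\le a_i\le\operatorname{rank}B_i$ and*

$$\|W(q)-W(q')\|_1\le\sum_i|a_i(q)-a_i(q')| .$$

*Proof.* The first claim follows from $0\preceq q_iW^{1/2}B_iW^{1/2}\preceq1$.

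The matrix $W$ decreases in each $q_j$, so $a_i$ is nonincreasing in $q_j$ for $j\ne i$. Also $\mathrm{Tr}\,W=N-\sum_ia_i$. Let $\bar q$ be the componentwise maximum of $q$ and $q'$. Then

$$\|W(q)-W(\bar q)\|_1=\sum_i\,[a_i(\bar q)-a_i(q)] .$$

If $q_i\ge q_i'$, the $i$th term is at most zero. Otherwise $\bar q_i=q'_i$, and the term is at most $a_i(q')-a_i(q)$. Adding the same estimate with $q$ and $q'$ exchanged proves the lemma. ∎

### B. Counting the filters

**Lemma 2.** *Let $\sigma,M\ge1$ and $0<h\le1$. Every subset of $\{\Delta_p:\sigma(p)\le\sigma,\ \|\Delta_p\|_F^2\le M\}$ contains an $h$-net for $\|\cdot\|_F$ whose size has logarithm at most $cK\log(2K\sigma M/h)$.*

*Proof.* Put $p^\flat=0$ if $\sigma\ge\Lambda$, and $p^\flat=p^*/\sigma$ otherwise. For all $p$ in question, $q=p-p^\flat$ is nonnegative. With $P_i=C_*^{-1/2}A_iC_*^{-1/2}$ we have

$$\Gamma_p:=(1+\Delta_p)^{-1}=\Gamma_{p^\flat}+\sum_iq_iP_i,\qquad \sigma^{-1}\preceq\Gamma_{p^\flat}\preceq1 .$$

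An eigenvalue of $\Gamma_p$ above $2$ contributes more than $1/4$ to $\|\Delta_p\|_F^2$. There are therefore at most $k=\lfloor4M\rfloor$ of them. Every other eigenvalue $\gamma$ obeys $|\gamma-1|\le2|\gamma^{-1}-1|$. Thus $\Gamma_p-1$ is the sum of a symmetric matrix of rank at most $k$ and one of Frobenius norm at most $2\sqrt M$.

Split $P_i=P_i'+P_i''$, where $P_i'$ carries the $k$ largest eigenvalues. This splitting does not depend on $p$. Since $q_iP_i\preceq\Gamma_p$, we have $\|q_iP_i''\|\le2$. Consequently

$$\Theta_p=\Gamma_{p^\flat}+\sum_iq_iP_i''$$

satisfies $\sigma^{-1}\preceq\Theta_p\preceq1+2K$.

The matrix $\Theta_p-1$ differs from one of Frobenius norm at most $2\sqrt M$ by a symmetric matrix of rank at most $(K+1)k$. Treating the range of the latter and its orthogonal complement separately gives

$$\|\Theta_p-1\|_F\le2\sqrt M+2K\sqrt{(K+1)k}\le8K^{3/2}\sqrt M .$$

The $\Theta_p$ lie in an affine space of dimension at most $K$. By the volume bound, they contain a net of radius $h/(4\sigma^2)$ with at most $(1+64K^{3/2}\sqrt M\sigma^2/h)^K$ points. Replacing $\Theta_p$ by the nearest net point $\Theta$ changes $(\Theta_p+\sum_iq_iP_i')^{-1}$ by at most $h/4$, by the resolvent identity.

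For fixed $\Theta$,

$$\Big(\Theta+\sum_iq_iP_i'\Big)^{-1}=\Theta^{-1/2}\,W(q)\,\Theta^{-1/2},$$

where $W$ is built from $B_i=\Theta^{-1/2}P_i'\Theta^{-1/2}$. Divide $[0,k]^K$ into cubes of side $h/(4K\sigma)$. By Lemma 1, two values of $q$ whose mode numbers lie in the same cube give matrices within $h/4$ of each other.

We have covered the set by the required number of balls of radius $h/2$. Choosing one point of the subset in each ball that meets it gives the net. ∎

### C. A single filter

**Lemma 3.** *Let $\sigma\ge1$ and $\beta=\log(e\sigma)/(16\sigma)$. If the symmetric matrix $\Delta$ has eigenvalues in $[-1,\sigma]$, then*

$$\big\langle e^{\beta Y(\Delta)}\big\rangle\le\exp\!\big(-\|\Delta\|_F^2/(256\sigma^2)\big).$$

*Proof.* The mean is the product of $e^{\beta\xi}(1+2\beta\xi+\beta\xi^2)^{-1/2}$ over the eigenvalues $\xi$. With $\ell=\log(e\sigma)$, we have

$$2\beta e^{2\beta\sigma}=\tfrac e8\,\ell\,e^{-7\ell/8}\le\tfrac17 .$$

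Taylor's theorem therefore gives $e^{2\beta\xi}\le1+2\beta\xi+\beta\xi^2/2$. Each factor is thus at most $(1+\frac12\beta\xi^2e^{-2\beta\xi})^{-1/2}$.

Now $\beta\ge1/(16\sigma)$ and $e^{-2\beta\xi}\ge(e\sigma)^{-1/8}\ge1/(2\sigma)$. Each factor is therefore at most

$$\big(1+\xi^2/(64\sigma^2)\big)^{-1/2}\le e^{-\xi^2/(256\sigma^2)} .\qquad∎$$

Proposition 1 follows from Lemmas 2 and 3 by chaining, as shown in the Appendix.

## IV. FILTERS WHOSE FIXED POINTS ARE ALL ACCURATE

### A. A margin of order $K$

Let all bands have the same margin $\eta>0$. Call $p\in(0,\infty)^K$ *balanced* if, for every $i$,

- $g_i(p)\le2\eta$ whenever $p_i\ge p_i^*$, and
- $g_i(p)\ge\eta/2$ whenever $p_i<p_i^*$.

If $p_{\max}\ge\max_ip_i^*$, and in particular if there is no cap, every fixed point of Eq. (4) is balanced, whether it is stable or not.

**Theorem 1.** *Let $c_0=24c_1$ and $\eta\ge c_0K$. For every instrument, every $p^*$ and every $x\ge1$, with probability at least $1-(ex)^{-3\eta/c_0}$, all balanced $p$ satisfy*

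$$\mathcal E(p)\le(5K+x)\,\eta,\qquad \sum_i\Big(\frac{p_i^*}{p_i}-1\Big)_+\le10K+x .$$

*The supremum of $\mathcal E$ over all balanced $p$ has mean at most $6K\eta$.*

*Proof.* Write $U=\sum_i(p_i^*/p_i-1)_+$, so that $\sigma=\sigma(p)\le1+U$. For balanced $p$, Eq. (6) gives

$$\tfrac12\|\Delta_pz\|^2+\tfrac12\eta\,U\le2K\eta+Y(\Delta_p).\tag{8}$$

Apply Proposition 1 with $t=\eta\log(ex)/(8c_1)$. Distinguishing $\sigma\ge\sqrt K$ from $\sigma<\sqrt K$ shows

$$\frac{\sigma K\log(2K\sigma)}{\log(e\sigma)}\le3K\sigma+2K^2 .$$

Since $\sigma/\log(e\sigma)$ increases on $[1,\infty)$, we also have $\sigma\log(ex)/\log(e\sigma)\le\sigma+x$. With $c_1K\le\eta/24$, these give

$$Y(\Delta_p)\le\eta\Big(\frac{1+U}4+\frac K{12}+\frac x8\Big).\tag{9}$$

Inserting this into Eq. (8) yields

$$\tfrac12\|\Delta_pz\|^2+\tfrac14\eta\,U\le\eta\Big(\frac{7K}3+\frac x8\Big),$$

which proves both inequalities. It also shows that the supremum exceeds $(5K+x/4)\eta$ with probability at most $(ex)^{-3}$. Integration over $x$ gives the mean. ∎

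The proof provides an error bound that can be evaluated from the data. Take $\eta=c_0K$ and $x=1$. If all $g_i(p)\ge\eta/2$, the term $2K\eta$ in Eq. (8) can be replaced by $\sum_ig_i$. Together with Eq. (9), this shows that with probability at least $1-e^{-3K}$,

$$\mathcal E(p)\le4\sum_ig_i(p)\qquad\text{for all }p\text{ with }\min_ig_i(p)\ge c_0K/2 .\tag{10}$$

It does not matter how such a $p$ was found.

### B. Number of iterations

**Proposition 2.** *Let $\eta>0$, $2\max_ip_i^*\le p_{\max}<\infty$ and $\varrho=\max_i\varrho_i$. Start Eq. (4) at any $p^0\in(0,p_{\max}]^K$. Stop as soon as every band satisfies $g_i\le2\eta$ and, in addition, either $g_i\ge\eta/2$ or $p_i\ge p_{\max}/2$. The iteration stops at a balanced spectrum after at most*

$$32\,\varrho\,\eta^{-2}\,\big[2H(\tau^0)+K\eta\log p_{\max}\big]$$

*steps.*

*Proof.* The stopping rule implies balance. Suppose that band $i$ violates the rule. Take $\theta=-\eta/(8\varrho_i)$ if $g_i>2\eta$, and $\theta=\eta/(8\varrho_i)$ otherwise. Either step respects the cap, since $|\theta|\le1/16$.

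Using $e^{-\theta}-1\le-\theta+\theta^2$, we find in both cases

$$\phi_i(\theta)\le-\tfrac12\eta|\theta|+\varrho_i\theta^2\le-\frac{\eta^2}{32\varrho_i}.$$

By Eq. (5), each step lowers $2H$ by at least $\eta^2/(32\varrho)$. Finally, $2H\ge-K\eta\log p_{\max}$. ∎

If all bands start at the cap, the bracket has mean at most $N\log(e\|C_{p^0}\|)$. The cap thus enters the running time logarithmically and does not enter the accuracy.

### C. The critical filter at moderate signal strength

For $\eta=0$ we also admit vanishing powers. Call $p\in[0,\infty)^K$ *stationary* if $\partial H/\partial p_i\ge0$ for all $i$, with equality where $p_i>0$. This includes all local maxima of the likelihood.

**Theorem 2.** *For $\eta=0$, every instrument, every $p^*$ and every $t\ge0$, with probability at least $1-e^{-t}$, all stationary $p$ satisfy*

$$\mathcal E(p)\le c\,\Lambda\,(K\log2K+t),\qquad\Lambda=\|C_*\| .$$

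*Proof.* The left side of Eq. (6) equals $2\sum_i(p_i-p_i^*)\,\partial H/\partial p_i$. In this form the identity also holds on the boundary. The expression is at most zero at a stationary point, so $\|\Delta_pz\|^2\le2Y(\Delta_p)$. Now use Eq. (7) and $\sigma(p)\le\Lambda$. ∎

## V. BLIND FIXED POINTS

### A. Traps

A *trap* is a compact box in $\tau$-space such that $H$ at its center is smaller than the minimum of $H$ on its boundary. A trap contains a local minimum of $H$, which is a fixed point. By Sec. II C, the iteration never leaves the box if it starts inside at a value of $H$ below that boundary minimum.

**Theorem 3.** *Let $K\ge3$ and $\eta<K-2$. Let the margins $\eta_i\le\eta$ be bounded below; they may depend on the band sizes. Let $p^*=(0,\dots,0,1)$ and $p_{\max}\ge1$.*

*There is a sequence of instruments with $N\to\infty$ for which, with probability bounded away from zero, there is a trap on which $\mathcal E(p)\ge N/3$. If $K\ge4$ and $\eta<K-3$, the instruments can be chosen so that this probability tends to one.*

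The mechanism is as follows. The first $K-1$ bands carry no signal, but they can absorb the strongest modes of band $K$ in about $L^{K-2}$ different ways, where $L$ is large. For one of these ways, the data in the few remaining strong directions are very small by chance. The filter then concludes that band $K$ is nearly empty and ignores its many weaker modes.

In the proof, constants may depend on $K$, on $\eta$ and on the lower bound for the margins.

### B. The instrument

Put $J=K-1$. Put $r=K-2$ for the first assertion and $r=K-3$ for the second. In both cases $r\ge1$ and $r>\eta$.

The data consist of a weak block of dimension $L^2$ and a strong block of dimension $N_s=2JL+r$. On the weak block, $A_K=1$ and all other $A_i$ vanish. On the strong block,

$$A_K=\lambda,\qquad A_i=\lambda^{N_s+2}\sum_{l=1}^{N_s}\lambda^{-l}\,v_{il}v_{il}^\dagger\quad(i\le J).$$

The $v_{il}$ are independent standard Gaussian vectors, to be fixed at the end. For each $L$ we will take $\lambda$ very large. The strong data can be written as $\sqrt\lambda\,\zeta+n$, with $\zeta$ standard Gaussian. The weak data $d_w$ satisfy $\|d_w\|^2/L^2\to2$ in probability, and we work on the event that this ratio lies in $[1.9,2.1]$.

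Fix an integer $Q\ge2$. A *choice* is a vector $\mathbf l=(l_1,\dots,l_J)$ with

$$l_1,\dots,l_{J-1}\in\{L,L+Q,L+2Q,\dots\}\cap[L,2L],\qquad\sum_{i=1}^Jl_i=N_s-r .$$

All $l_i$ are of order $L$. The number of choices lies between $(L/Q)^{K-2}$ and $(L/Q+1)^{K-2}$.

### C. The reduced Hamiltonian

Fix a choice and write $p_i=b_i\lambda^{l_i-N_s-1}$ for $i\le J$. The model covariance of the strong block, divided by $\lambda$, is

$$\lambda^{-1}+p_K+\sum_{i\le J}\sum_lb_i\,\lambda^{l_i-l}\,v_{il}v_{il}^\dagger .$$

As $\lambda\to\infty$, the terms with $l>l_i$ disappear and those with $l<l_i$ diverge. Let $E$ be the orthogonal complement of the vectors with $l<l_i$. Almost surely it has dimension $r+J$. Let $y$ be the projection of $\zeta$ onto $E$. Let $w$ be the matrix whose columns are the projections of the $v_{il_i}$, and put $B=\mathrm{diag}(b_i)$.

We use two standard consequences of the determinant lemma and the Woodbury identity. Suppose $G\succ0$, the matrix $V$ has full column rank, and $\Xi$ is diagonal with all entries tending to infinity. Then

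$$\frac{\det(G+V\Xi V^\dagger)}{\det\Xi}\to\det(V^\dagger V)\det G_\perp,\qquad (G+V\Xi V^\dagger)^{-1}\to0\oplus G_\perp^{-1},$$

where $G_\perp$ is the compression of $G$ to the orthogonal complement of the range of $V$.

Up to a term independent of $(b,p_K)$, the strong block therefore contributes to $2H$ an amount that converges to

$$\sum_i(l_i-1)\log b_i+\log\det(p_K+wBw^\dagger)+y^\dagger(p_K+wBw^\dagger)^{-1}y .\tag{11}$$

The convergence is uniform on compact sets of positive $(b,p_K)$.

Decompose $y=w\gamma+y_\perp$, with $y_\perp$ orthogonal to the columns of $w$. Put $\tilde B=B+p_K(w^\dagger w)^{-1}$. The last two terms of Eq. (11) equal

$$r\log p_K+\log\det(w^\dagger w)+\log\det\tilde B+\gamma^\dagger\tilde B^{-1}\gamma+\|y_\perp\|^2/p_K .$$

If we replace $\tilde B$ by $B$ and freeze the weak block at $p_K=0$, then $2H$ becomes, up to a constant,

$$F=\sum_{i\le J}\Big[(l_i-\eta_i)\log b_i+\frac{\gamma_i^2}{b_i}\Big]+(r-\eta_K)\log p_K+\frac{\|y_\perp\|^2}{p_K}.$$

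The minimum of $F$ lies at $b_i=\gamma_i^2/(l_i-\eta_i)$ and $p_K=\|y_\perp\|^2/(r-\eta_K)$. Consider the box in which each logarithm is within $1$ of this point. For large $L$, the value of $F$ on the boundary exceeds the minimum by at least $(r-\eta)/e$.

It remains to bound the two replacements on this box. Call the choice *lucky* if $\|y_\perp\|\le\omega$, and *regular* if

$$\kappa:=\|(w^\dagger w)^{-1}\|\,\max_i\gamma_i^{-2}\le T .$$

The parameters $\omega$ and $T$ are fixed below. For a lucky and regular choice, we have throughout the box

$$p_K\le c\,\omega^2,\qquad B\preceq\tilde B\preceq(1+\vartheta)B,\qquad\vartheta=c\,T\omega^2L .$$

Replacing $\tilde B$ by $B$ costs at most $\vartheta(J+\sum_i\gamma_i^2/b_i)\le c\,T\omega^2L^2$. The weak block contributes $L^2\log(1+p_K)+\|d_w\|^2/(1+p_K)$, which differs from its value at $p_K=0$ by at most $c\,\omega^2L^2$.

Hence, if

$$(1+T)\,\omega^2L^2\ \text{ is below a sufficiently small constant},\tag{12}$$

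the box is a trap for all large $\lambda$. It then lies in $(0,1)^K$, below the cap. On it, the weak block alone gives

$$\mathcal E\ge\Big(\frac1{1+p_K}-\frac12\Big)^2\|d_w\|^2\ge\frac N3$$

for large $L$, because $N=L^2+O(L)$.

### D. Existence of a lucky choice

For a fixed choice, and given $E$, the entries of $w$ and $y$ are independent standard Gaussians. Thus $\|y_\perp\|^2$ is a $\chi^2_r$ variable independent of $\kappa$. The law of $\kappa$ depends only on $r$ and $J$, and $\kappa$ is almost surely finite.

A choice is lucky with probability

$$\pi_\omega=(1+o(1))\,\frac{\omega^r}{2^{r/2}\,\Gamma(1+r/2)}\qquad(\omega\to0).$$

Let $Z$ count the lucky choices, and let $Z'$ count those that are lucky but not regular. Put $\mu=\langle Z\rangle$. Then $\langle Z'\rangle=\mu\,P(\kappa>T)$.

Consider two different choices $\mathbf l,\mathbf l'$, and let $Q'=\sum_i(l_i-l_i')_+\ge Q$. The vectors $v_{il}$ with $l\le\min(l_i,l_i')$ span a space of codimension $r+Q'$. The squared distance $X$ of $\zeta$ from this space is a $\chi^2_{r+Q'}$ variable.

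Each of the two choices adds $Q'$ further vectors, and these two sets are disjoint. Given $\zeta$ and the common vectors, the two values of $\|y_\perp\|^2/X$ are therefore independent Beta$(r/2,Q'/2)$ variables. Their density at $u$ is at most $u^{r/2-1}/\mathrm B(r/2,Q'/2)$. It follows that

$$P(\text{both lucky})\le\Big(\frac{2\,\omega^r}{r\,\mathrm B(r/2,Q'/2)}\Big)^2\langle X^{-r}\rangle=(1+o(1))\,\pi_\omega^2$$

as $Q\to\infty$ and $\omega\to0$. Here we used $\mathrm B(r/2,Q'/2)\sim\Gamma(r/2)(Q'/2)^{-r/2}$ and $\langle X^{-r}\rangle\sim Q'^{-r}$. Thus

$$\langle Z^2\rangle\le\mu+(1+o(1))\,\mu^2 .\tag{13}$$

*First assertion, $r=K-2$.* Fix $Q$ so large that, for small $\omega$, the factor in Eq. (13) is at most $2$. Fix $T$ with $P(\kappa>T)\le1/4$. Take $\omega=\omega_0/L$, with $\omega_0$ so small that Eq. (12) holds and $\mu\le1/2$. Then $\mu$ stays bounded away from zero as $L\to\infty$. By the Cauchy–Schwarz and Markov inequalities,

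$$P(Z>Z')\ge\frac{\mu}{1+2\mu}-\frac\mu4\ge\frac\mu4 .$$

*Second assertion, $r=K-3$.* Take $Q=T=\lceil\log L\rceil$ and $\omega=L^{-1-1/(2r)}$. Then Eq. (12) holds for large $L$, and $\mu\ge c\,L^{1/2}Q^{-r-1}\to\infty$. Eq. (13) gives $Z/\mu\to1$ in probability, while $Z'/\mu\to0$. Hence $P(Z>Z')\to1$.

In either case, $Z>Z'$ means that a lucky and regular choice exists. For each $L$, take $\lambda$ so large that the passage to the limit in Eq. (11) loses only probability $o(1)$. By Fubini's theorem, some fixed set of vectors $v_{il}$ does at least as well as the average. This proves Theorem 3. ∎

## VI. COMPARISON OF THE FILTERS

### A. Filters with $\delta\ne1$

These fail already for one band. Take $A_1=1$ on $\mathbb R^N$, $\varrho_1=N$, $p^*=1$ and fixed $\varepsilon$. A positive solution of Eq. (3) satisfies

$$1+\frac{2\varepsilon}N=\frac{p}{(1+p)^2}\,\frac{\|d\|^2}N+\frac\delta{1+p}.$$

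As $N\to\infty$, the two sides at $p=1$ tend to $1$ and $(1+\delta)/2$. For $\delta\ne1$, with probability tending to one, no solution lies in a fixed neighborhood of $p^*$. All solutions, including $p=0$, then have error at least $c_\delta N$ with $c_\delta>0$. This covers the classical and the joint MAP filter of [1].

### B. The price of the margin

The order $K\eta$ in Theorem 1 cannot be improved. Let $\eta\ge1$, $p^*=0$ and $1\le p_{\max}<\infty$. Let the $A_i$ project onto mutually orthogonal spaces of dimension $\varrho_i=\lceil2\eta\rceil$ that together span the data space.

Then $g_i\le\varrho_i\,p_i/(1+p_i)$, so every fixed point has $p_i/(1+p_i)\ge1/3$ for all $i$. Its error is at least $\|d\|^2/9$, which has mean at least $2K\eta/9$.

### C. Summary

For $K\ge3$, the mean error of the worst fixed point, maximized over instruments and true spectra, behaves as follows. In the last row the cap is finite and no smaller than $1$ or the true powers.

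| Coefficients | Worst mean error | Examples |
|---|---|---|
| $\delta\ne1$ | infinite | classical, joint MAP |
| $\delta=1,\ \eta<K-2$ | infinite | critical, MAP spectrum; projected PURE for $K\ge4$ |
| $\delta=1,\ K-2\le\eta<c_0K$ | not determined | |
| $\delta=1,\ \eta\ge c_0K$ | between $2K\eta/9$ and $6K\eta$ | |

Whatever happens in the undetermined range, the best guarantee available in this family is of order $K^2$. It is attained at $\eta=c_0K$, and Sec. VI B excludes anything smaller in order for $\eta\ge K-2$.

## VII. CONCLUSIONS

For decoupled bands, any positive margin removes the perception threshold. For coupled bands this does not prevent blindness. Empty bands can absorb the strongest modes of an occupied one in so many ways that one of them makes the occupied band look empty. With four bands, the ordinary likelihood can have such a maximum with probability tending to one.

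A margin proportional to the number of bands removes all such states, for every instrument. The iteration keeps its form and its cost per step, and the accuracy guarantee no longer depends on where it is started. Eq. (10) turns the likelihood gradient into an error bound that can be computed from the data.

The results have limits. They assume Gaussian statistics, a correct band model and a known response, and they concern the response-weighted error. The traps of Theorem 3 use an extreme dynamic range, and we do not claim that any particular starting point leads into them. By Theorem 2, large errors at stationary points of the likelihood require some high signal-to-noise modes. The full PURE flow and spectral smoothness priors lie outside Eq. (3) and are not covered. The exact critical margin, which lies between $K-2$ and $c_0K$, remains to be found.

## APPENDIX: PROOF OF PROPOSITION 1

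We use the Gaussian chaos inequality [15, Example 2.12] in the following form. For a symmetric matrix $G$ and $u\ge1$,

$$P\big(|z^\dagger Gz-\mathrm{Tr}\,G|>4u\|G\|_F\big)\le2e^{-u}.\tag{14}$$

For integers $a,b\ge0$, put $\sigma=2^a$ and $M=2^b$. Consider the shell of all $\Delta_p$ with

$$\sigma/2<\sigma(p)\le\sigma,\qquad M\le1+\|\Delta_p\|_F^2<2M .$$

Set $t'=t+a+b+3$ and $\mathcal L=\log(2K\sigma M)$. By Lemma 2, the shell contains nets $\mathcal N_j$ of radii $h_j=2^{-j}(2K\sigma M)^{-2}$, $j\ge0$, with $\log|\mathcal N_j|\le cK(j+\mathcal L)$.

*The coarsest net.* By Lemma 3 and a union bound, except with probability $e^{-t'}$, all $\Delta\in\mathcal N_0$ satisfy

$$\beta\,Y(\Delta)\le t'+cK\mathcal L-\frac{M-1}{256\,\sigma^2}\le c\,[K\log(2K\sigma)+t].$$

The last step maximizes over $M$, using $k\log M-M/v\le k\log(kv)$ for $k,v>0$.

*The increments.* Write

$$Y(\Delta)=-(z^\dagger Gz-\mathrm{Tr}\,G)-\tfrac12\|\Delta\|_F^2,\qquad G=\Delta+\tfrac12\Delta^2 .$$

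For $\Delta,\Delta'$ in the shell,

$$\|G-G'\|_F\le(1+\sigma)\|\Delta-\Delta'\|_F,\qquad \big|\|\Delta\|_F^2-\|\Delta'\|_F^2\big|\le2\sqrt{2M}\,\|\Delta-\Delta'\|_F .$$

Apply Eq. (14) to all pairs in $\mathcal N_j\times\mathcal N_{j+1}$ at distance at most $2h_j$, with

$$u_j=\log(|\mathcal N_j||\mathcal N_{j+1}|)+t'+j+1 .$$

The total failure probability is at most $2e^{-t'}$. Outside this event, follow the nearest net points of any $\Delta$ in the shell. By continuity, $Y(\Delta)$ exceeds its value at a point of $\mathcal N_0$ by at most

$$c\,(\sigma+\sqrt M)\sum_jh_ju_j\le c\,(1+t).$$

Since $\beta\le1/16$ and $\sigma<2\sigma(p)$, the two estimates give Eq. (7) on the shell. The failure probabilities of all shells sum to at most $\sum_{a,b\ge0}3e^{-t-a-b-3}<e^{-t}$. ∎

## REFERENCES

[1] T. A. Enßlin and M. Frommert, Phys. Rev. D **83**, 105014 (2011), arXiv:1002.2928.

[2] A. P. Dempster, N. M. Laird, and D. B. Rubin, J. R. Stat. Soc. B **39**, 1 (1977).

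[3] M. E. Tipping, J. Mach. Learn. Res. **1**, 211 (2001).

[4] K. Das, J. Jiang, and J. N. K. Rao, Ann. Statist. **32**, 818 (2004).

[5] L. Henn and J. S. Hodges, Int. Stat. Rev. **82**, 90 (2014).

[6] E. Gross, M. Drton, and S. Petrović, Electron. J. Stat. **6**, 993 (2012).

[7] D. P. Wipf and B. D. Rao, IEEE Trans. Signal Process. **52**, 2153 (2004).

[8] F. Xiao and D. T. M. Slock, *Large-system analysis of sparse Bayesian learning*, arXiv:2609.06560 (2026).

[9] P. Zwiernik, C. Uhler, and D. Richards, J. R. Stat. Soc. B **79**, 1269 (2017).

[10] H. Li and P. Lahiri, J. Multivariate Anal. **101**, 882 (2010).

[11] Y. Chung, S. Rabe-Hesketh, V. Dorie, A. Gelman, and J. Liu, Psychometrika **78**, 685 (2013).

[12] P. C. Bellec and D. Yang, *The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers*, arXiv:1905.12517 (2019).

[13] P.-L. Loh and M. J. Wainwright, J. Mach. Learn. Res. **16**, 559 (2015).

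[14] M. G. Crandall and L. Tartar, Proc. Amer. Math. Soc. **78**, 385 (1980).

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
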